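# Familial inference: necessary and sufficient conditions for consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** A familial test asks whether any member of a family of centres takes a hypothesized value. The Bayesian bootstrap test for the Huber family is known to be consistent when the Huber parameter is bounded and the population family either strictly crosses the null value or stays away from it. Yet the test is ordinarily run on the entire family, from the median to the mean, and many distributions satisfy neither condition. This paper gives necessary and sufficient conditions for consistency under each hypothesis, for the entire family and with no assumptions on the distribution. Under the null, consistency without a crossing is decided by an explicit series. In particular, the test is consistent at a symmetric null if and only if the variance is infinite. Under the alternative, consistency is decided by a tail condition from the theory of random walks. The test can accept the null with probability tending to one even though every centre is far from the null value. We show that a growing cap on the Huber parameter removes this failure for all distributions if and only if the cap is of order at most $\sqrt n$.

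## 1 Introduction

Scientific claims often concern the centre of a distribution without saying which centre is meant. Thompson, Forbes, MacEachern and Peruggia (2024) address this ambiguity by testing a whole family of centres $\{\mu(\lambda):\lambda\in\Lambda\}$ at once. For a null value $m_0$, their hypotheses are
$$
\mathrm H_0:\mu(\lambda)=m_0\text{ for some }\lambda\in\Lambda\quad\text{vs.}\quad\mathrm H_1:\mu(\lambda)\ne m_0\text{ for all }\lambda\in\Lambda .
$$
The centres minimize the loss of Huber (1964), and they travel from the median to the mean as $\lambda$ ranges over $(0,\infty)$. Posterior probabilities $p_{\mathrm H_0}$ and $p_{\mathrm H_1}$ come from the Bayesian bootstrap (Rubin, 1981).

Theorem 1 of Thompson et al. (2024) shows that, for bounded $\Lambda$, the test is consistent if the population family strictly crosses $m_0$ or is bounded away from it. To our knowledge, this remains the only consistency result for the test. It does not cover the unbounded $\Lambda$ on which the method is run. As its authors point out, it also leaves open every null at which the family meets $m_0$ without crossing, including all symmetric nulls.

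Our first and main result settles both matters. For every distribution, we determine whether $p_{\mathrm H_0}\to1$ and whether $p_{\mathrm H_1}\to1$. The conditions are necessary in a strong sense. When one fails, the opposite decision is made with non-vanishing probability, however stringent the threshold for making it. Two further results complement this characterization. One identifies the limiting distribution of the posterior probabilities in the remaining cases with finite variance. The other gives the fastest rate at which $\Lambda$ can grow while the conclusions of Thompson et al. (2024) remain valid for all distributions.

To illustrate, consider a shifted Student $t$ distribution with $\nu$ degrees of freedom. All its Huber centres coincide, so one might expect the test to face no difficulty. Table 1 shows otherwise. The test is consistent under both hypotheses only when $1<\nu\le2$.

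| Degrees of freedom | Centre equals $m_0$ | Centre differs from $m_0$ |
|---|---|---|
| $\nu>2$ | inconsistent | consistent |
| $1<\nu\le2$ | consistent | consistent |
| $\nu=1$ | consistent | inconsistent |
| $0<\nu<1$ | consistent | inconsistent, with $p_{\mathrm H_0}\to1$ |

**Table 1:** Behaviour of the familial test with $\Lambda=(0,\infty)$ for shifted Student $t$ distributions.

Several lines of work are related. Lo (1987) gives Gaussian approximations for the Bayesian bootstrap. Kaplan and Zhuo (2021) study the frequentist size of Bayesian tests of inequalities in Gaussian limit experiments, and Fang and Santos (2019) treat the bootstrap for directionally differentiable functionals. Our finite-variance limit law follows the pattern of these works. Athreya (1987) and Hall (1990) describe how heavy tails affect the bootstrap of a single mean, and Kesten and Maller (1994) determine when a single sum is positive with probability tending to one. The familial test depends on the signs of a continuum of sums, which in general have no joint Gaussian limit.

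## 2 Bayesian nonparametric test

### 2.1 Inference problem

Let $X,X_1,\ldots,X_n$ be iid with distribution $P_0$. For paired samples, these are the differences within pairs. By translation we take $m_0=0$. We exclude throughout the trivial case in which $X=0$ almost surely.

The Huber function is $\ell_\lambda(z)=z^2/2$ for $|z|<\lambda$ and $\ell_\lambda(z)=\lambda|z|-\lambda^2/2$ otherwise. A *centre at $\lambda>0$* is any minimizer of $\mathrm E[\ell_\lambda(X-\mu)-\ell_\lambda(X)]$, an expectation that is finite for every $P_0$. Unless stated otherwise, $\Lambda=(0,\infty)$. Dividing residuals by a positive scale merely relabels this family, so we fix the scale at one.

It is convenient to normalize the gradient of the loss. Define
$$
\varphi_\lambda(x):=\frac{\ell_\lambda'(x)}{\lambda}=\operatorname{sign}(x)\min\left(\frac{|x|}{\lambda},1\right),\qquad\varphi_0(x):=\operatorname{sign}(x),\qquad a(\lambda):=\mathrm E\,\varphi_\lambda(X).
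$$
The function $a$ is continuous on $[0,\infty)$ and tends to zero at infinity. By convexity, zero is a centre at $\lambda$ exactly when $a(\lambda)=0$, and otherwise all centres at $\lambda$ have the sign of $a(\lambda)$. Thus $\mathrm H_0$ says that $a$ vanishes somewhere on $\Lambda$, and the family *strictly crosses* zero when $a$ takes both signs.

### 2.2 Bayesian bootstrap

The Bayesian bootstrap gives $X_i$ the weight $\omega_i/\sum_j\omega_j$, where the $\omega_i$ are independent standard exponential variables, independent of the data. Zero is a centre of the weighted sample at $\lambda$ exactly when
$$
S_n(\lambda):=\frac1n\sum_{i=1}^n\omega_i\varphi_\lambda(X_i)
$$
vanishes. The path $S_n$ is continuous, and it is constant near $\lambda=0$. Hence
$$
p_{\mathrm H_1}=1-p_{\mathrm H_0}=p_n^++p_n^-,\qquad p_n^\pm:=\Pr\big(\pm S_n(\lambda)>0\text{ for all }\lambda\ge0\mid X_1,\ldots,X_n\big).
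$$

### 2.3 Decision rule

Given $\alpha\in(0,1/2)$, the test accepts $\mathrm H_j$ if $p_{\mathrm H_j}>1-\alpha$, and is indeterminate if neither hypothesis qualifies. Thompson et al. (2024) use $\alpha=0.05$. The test is *consistent* if the posterior probability of the true hypothesis tends to one in probability. Equivalently, its expectation tends to one, which is the formulation in their Theorem 1. Limits of posterior probabilities below are in probability unless stated otherwise.

## 3 Huber scores

### 3.1 Winsorized moments

For $\lambda\ge0$, define
$$
Q(\lambda):=\mathrm E\,\varphi_\lambda(X)^2,\qquad U(\lambda):=\lambda^2Q(\lambda)=\mathrm E\min(X^2,\lambda^2).
$$
Both functions are continuous. The first is positive and decreases to zero, while the second increases to $\mathrm EX^2\le\infty$. Writing $T_\pm(t):=\Pr(\pm X>t)$, we have $T_++T_-\le Q$ and
$$
\lambda a(\lambda)=\int_0^\lambda\{T_+(t)-T_-(t)\}\,dt,\qquad U(\lambda)=2\int_0^\lambda t\{T_+(t)+T_-(t)\}\,dt.\tag{3.1}
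$$
In particular, $a$ vanishes identically if and only if $P_0$ is symmetric about zero. Lemma 1 translates the separation condition of Thompson et al. (2024) into this notation.

**Lemma 1.** *Let $\Lambda$ be $(0,\bar\lambda]$ or $(0,\infty)$, and suppose the centres indexed by $\Lambda$ are bounded away from zero. After replacing $X$ by $-X$ if necessary, $a>0$ on $\{0\}\cup\Lambda$. If $\Lambda=(0,\infty)$, then also $\liminf_{\lambda\to\infty}\lambda a(\lambda)>0$.*

### 3.2 Block decomposition

A bootstrap path can cross zero even when the population path does not. To count its opportunities to do so, we introduce the standardized score and its mean,
$$
h_\lambda:=\varphi_\lambda/\sqrt{Q(\lambda)},\qquad\rho(\lambda):=\mathrm E\,h_\lambda(X)=a(\lambda)/\sqrt{Q(\lambda)}.
$$
Note that $\mathrm E\,h_\lambda(X)^2=1$ and $|h_\lambda|\le Q(\lambda)^{-1/2}$. Next set $\lambda_0:=0$ and
$$
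\lambda_{k+1}:=\inf\{\lambda>\lambda_k:U(\lambda)\ge2U(\lambda_k)\text{ and }Q(\lambda)\le Q(\lambda_k)/2\}.
$$
If this set is empty, put $\lambda_{k+1}=\infty$ and stop, with the convention $Q(\infty)=0$. We call $[\lambda_k,\lambda_{k+1}]$ the $k$th *block*. There are finitely many blocks if and only if $\mathrm EX^2<\infty$. Lemma 2 shows that scores within a block are well aligned, whereas scores in distant blocks are nearly orthogonal.

**Lemma 2.** *Let $0\le u\le v<\infty$.*

1. *If $u$ and $v$ lie in the same block, then either $Q(u)\le2Q(v)$, or $u>0$ and $U(v)\le2U(u)$. In both cases $\mathrm E[h_u(X)h_v(X)]\ge2^{-1/2}$.*
2. *If $u\le\lambda_k$ and $v\ge\lambda_{k+2s}$ for some integer $s\ge1$, then $0\le\mathrm E[h_u(X)h_v(X)]\le2^{1-s/2}$.*

Appendix A proves both lemmas. Now let $\kappa_n$ be the number of $k\ge0$ with $nQ(\lambda_{k+1})\ge1$, and define
$$
N_n:=\sum_{k=0}^{\kappa_n-1}\exp(-nd_k),\qquad d_k:=\min_{\lambda_k\le\lambda\le\lambda_{k+1}}\rho(\lambda)^2.
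$$
This deterministic sequence counts the blocks within reach of a sample of size $n$, discounting each by the strength of its signal.

### 3.3 Relation to random walks

The behaviour of the test under the alternative is governed by the condition
$$
a(\lambda)>0\text{ for all }\lambda\ge0\qquad\text{and}\qquad\lim_{\lambda\to\infty}\frac{\Pr(X<-\lambda)}{a(\lambda)}=0.\tag{C}
$$
The second half of (C) is due to Kesten and Maller (1994). For distributions with an unbounded left tail, it is their criterion for $\Pr(X_1+\cdots+X_n>0)\to1$. We show that (C) is exactly what is needed for all the randomly weighted, Winsorized sums to be positive simultaneously. Our proof does not use their theorem.

## 4 Consistency

Theorem 1 is our main result. Neither part presupposes which hypothesis is true, so it identifies convergence to the wrong answer as well as to the right one.

**Theorem 1.** *Let $P_0$ be any distribution other than the point mass at zero, and let $\Lambda=(0,\infty)$.*

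1. *If $a$ takes both signs or $N_n\to\infty$, then $p_{\mathrm H_0}\to1$. In every other case,*
$$
\limsup_{n\to\infty}\Pr(p_{\mathrm H_1}>1-\alpha)>0\quad\text{for all }\alpha\in(0,1/2).
$$
2. *If $X$ or $-X$ satisfies (C), or if $P_0$ is symmetric about zero and concentrated on a set $\{-c,0,c\}$, then $p_{\mathrm H_1}\to1$. In every other case,*
$$
\limsup_{n\to\infty}\Pr(p_{\mathrm H_0}>1-\alpha)>0\quad\text{for all }\alpha\in(0,1/2).
$$

The proofs for this section are in Appendix B. When $N_n\to\infty$, we extract so many nearly independent scores with weak signal that the bootstrap path must take both signs. For the converse statements, we perturb $P_0$ by an amount that $n$ observations cannot detect with certainty, but which suffices to force the opposite decision.

The theorem also covers bounded families. Testing on $(0,\bar\lambda]$ is the same as testing on $(0,\infty)$ with the bounded data $\ell'_{\bar\lambda}(X_i)$. For such data $N_n$ is bounded, and (C) reduces to $a>0$ on $[0,\bar\lambda]$. With Lemma 1, this recovers both parts of Theorem 1 of Thompson et al. (2024) and shows that strict crossing is necessary in their setting. We omit the endpoint $\lambda=0$, where the loss vanishes identically.

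For the entire family, the conditions simplify in several important cases.

**Corollary 1.** *In the setting of Theorem 1:*

1. *If $\mathrm EX^2<\infty$, then $p_{\mathrm H_0}\to1$ if and only if the family strictly crosses zero. Moreover, (C) holds if and only if $a>0$ on $[0,\infty)$ and $\mathrm EX>0$.*
2. *If $P_0$ is symmetric about zero, then $p_{\mathrm H_0}\to1$ if and only if $\mathrm EX^2=\infty$.*
3. *If the family is bounded away from zero and $\mathrm E|X|<\infty$, then $p_{\mathrm H_1}\to1$.*

When the variance is finite, we can describe the limit in all remaining cases. Extend $h_\lambda$ and $\rho$ continuously to $[0,\infty]$ by setting $h_\infty(x):=x/(\mathrm EX^2)^{1/2}$. Up to reflection, the remaining cases are those in which $\rho\ge0$ and the contact set $\mathcal C:=\{\lambda\in[0,\infty]:\rho(\lambda)=0\}$ is nonempty.

**Theorem 2.** *Suppose $\mathrm EX^2<\infty$, $\rho\ge0$ and $\mathcal C\neq\emptyset$. Let $G$ be the continuous centred Gaussian process on $\mathcal C$ with covariance $\mathrm E[h_u(X)h_v(X)]$. For a continuous function $y$ on $\mathcal C$, put $\Psi(y):=\Pr(y+G>0\text{ on }\mathcal C)$.*

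1. *If $P_0$ is symmetric about zero, then $p_{\mathrm H_1}$ converges in distribution to $\Psi(G)+\Psi(-G)$.*
2. *Otherwise, $p_{\mathrm H_1}$ converges in distribution to $\Psi(G)$, and $\limsup_n\Pr(p_{\mathrm H_1}>1-\alpha)\le\alpha$. The limit is uniform on $(0,1)$ if $\mathcal C$ is a single point.*

Table 1 shows that the moment condition in part 3 of Corollary 1 cannot simply be dropped. It can, however, be traded for a cap on $\lambda$ that recedes as the sample grows.

**Theorem 3.** *Let the hypotheses concern the entire family, but compute the posterior probabilities on $(0,\bar\lambda_n]$, where $\bar\lambda_n\to\infty$ is deterministic.*

1. *If the family strictly crosses zero, then $p_{\mathrm H_0}\to1$.*
2. *We have $p_{\mathrm H_1}\to1$ for every $P_0$ whose family is bounded away from zero if and only if $\bar\lambda_n=O(\sqrt n)$.*

## 5 Examples

### 5.1 Student distributions

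We verify Table 1. Its column for a true null is part 2 of Corollary 1. For the other column, let $X=\gamma+Y$, where $\gamma>0$ and $Y$ is Student $t$ with $\nu$ degrees of freedom. Then $a(0)>0$, and
$$
\lambda a(\lambda)=\mathrm E[\ell'_\lambda(Y+\gamma)-\ell'_\lambda(Y)]
$$
is positive and tends to $\gamma$ by bounded convergence. Since $T_-(\lambda)\asymp\lambda^{-\nu}$, condition (C) holds exactly when $\nu>1$.

For $\nu\le1$ and $\lambda\ge1$, we have $Q(\lambda)\asymp\lambda^{-\nu}$, $U(\lambda)\asymp\lambda^{2-\nu}$ and $\rho(\lambda)^2\asymp\lambda^{\nu-2}$. If $\nu=1$, then $\rho^2\ge cQ$ on $[0,\infty)$ for some $c>0$, so $N_n\le\sum_{i\ge0}\exp(-c2^i)$. For a shifted Cauchy distribution, each hypothesis is therefore accepted with a probability that does not tend to zero.

If $\nu<1$, the ratios $\lambda_{k+1}/\lambda_k$ are bounded over $k\ge1$, so the number of blocks inside $[n^{1/(2-\nu)},n]$ diverges. For large $n$, each has $k<\kappa_n$ and $nd_k=O(1)$ uniformly. Hence $N_n\to\infty$ and $p_{\mathrm H_0}\to1$, however large $\gamma$ may be.

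### 5.2 Paired binary responses

Differences of paired binary responses take values in $\{-1,0,1\}$. If the two success probabilities are equal, the difference is symmetric and $\mathrm H_0$ is true. Nevertheless, $S_n(\lambda)=\varphi_\lambda(1)S_n(0)$, so $p_{\mathrm H_1}=1$ as soon as one discordant pair is observed. This is the exceptional case in part 2 of Theorem 1. Since (C) implies $\mathrm H_1$, these are, up to scale, the only null distributions at which $p_{\mathrm H_1}\to1$.

## 6 Concluding remarks

The consistency of the familial test is determined by the Winsorized moments of the population. With finite variance, a strict crossing is the only way for the posterior to become certain of the null. With infinite variance, the tails supply infinitely many further opportunities for a crossing. These rescue the test at symmetric nulls but can defeat it under the alternative.

Our results concern one sample or paired samples. With independent samples, the event that two paths meet is no longer described by scores evaluated at a fixed point, and a characterization would need a further argument.

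## Appendix A Huber scores

### A.1 Proof of Lemma 1

Suppose all centres have absolute value greater than $\delta>0$. The continuous function $a$ has no zero on $\Lambda$, so after reflection it is positive there. All centres then exceed $\delta$, which means that $\mathrm E\,\varphi_\lambda(X-\delta)>0$ for $\lambda\in\Lambda$. For $\lambda\le\delta$ we have $\varphi_\lambda(x-\delta)\le\operatorname{sign}(x)$, and hence $a(0)>0$. If $\Lambda=(0,\infty)$, bounded convergence gives
$$
\lambda a(\lambda)\ge\mathrm E[\ell'_\lambda(X)-\ell'_\lambda(X-\delta)]\to\delta.\qquad\square
$$

### A.2 Proof of Lemma 2

For $\lambda_k<\lambda<\lambda_{k+1}$, either $Q(\lambda)>Q(\lambda_k)/2$ or $U(\lambda)<2U(\lambda_k)$, and the latter is impossible if $k=0$. Continuity and monotonicity give the dichotomy in part 1. The pointwise inequalities $\varphi_u\varphi_v\ge\varphi_v^2$ and, for $u>0$, $\ell'_u\ell'_v\ge(\ell'_u)^2$ show that $\mathrm E[h_uh_v]$ is at least $\{Q(v)/Q(u)\}^{1/2}$ and $\{U(u)/U(v)\}^{1/2}$, respectively. This completes part 1.

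For part 2, the product $h_uh_v$ is nonnegative. Splitting at $c=\lambda_{k+s}$ and applying the Cauchy–Schwarz inequality gives
$$
\mathrm E[h_uh_v]\le\mathrm E[h_v^2;|X|\le c]^{1/2}+\mathrm E[h_u^2;|X|>c]^{1/2}\le\left\{\frac{U(c)}{U(v)}\right\}^{1/2}+\left\{\frac{Q(c)}{Q(u)}\right\}^{1/2}.
$$
Both ratios are at most $2^{-s}$. $\square$

## Appendix B Consistency

### B.1 Proof of Theorem 1

We write $Pg$ for $\int g\,dP$. The proof rests on two general tools, followed by four lemmas that determine when $p_n^+$ tends to zero and when it tends to one. We twice use the following observation:
$$
\text{if }b>0,\ \min_iX_i\ge-b\text{ and }S_n(b)>0,\text{ then }S_n(\lambda)>0\text{ for all }\lambda\ge b.\tag{B.1}
$$
Indeed, $\lambda S_n(\lambda)$ is then nondecreasing on $[b,\infty)$.

The first tool is a maximal inequality.

**Lemma 3.** *Let the sample be drawn from an arbitrary distribution $P$, and let $0\le u\le v<\infty$.*

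1. *Let $(\psi_\lambda,F)$ be either $(\varphi_\lambda,\varphi_u)$ or, if $u>0$, $(\ell'_\lambda,\ell'_v)$. If $|F|\le\beta$, $PF^2\le\sigma^2$ and $0<x\le\sigma^2/\beta$, then*
$$
\Pr\left(\sup_{u\le\lambda\le v}\Big|\frac1n\sum_{i=1}^n\omega_i\psi_\lambda(X_i)-P\psi_\lambda\Big|\ge x\right)\le4\exp\left(-\frac{nx^2}{32\sigma^2}\right).
$$
2. *Let $h_\lambda$, $Q$ and the blocks be those of $P_0$. If $[u,v]$ lies in one block, $P\le3P_0$ and $0<x\le\sqrt{Q(v)}$, then*
$$
\Pr\left(\sup_{u\le\lambda\le v}\Big|\frac1n\sum_{i=1}^n\omega_ih_\lambda(X_i)-Ph_\lambda\Big|\ge x\right)\le4\exp\left(-\frac{nx^2}{192}\right).
$$

*Proof.* In part 1 we can write $\psi_\lambda(z)=g_\lambda(|z|)F(z)$, where $g_\lambda$ maps $(0,\infty)$ into $[0,1]$. These functions are all nondecreasing in the first case and all nonincreasing in the second. Observations equal to zero contribute nothing.

Let $\varepsilon_i$ be independent random signs. Given the data, order the observations so that $g_\lambda(|X_i|)$ is nonincreasing in $i$. One ordering serves for all $\lambda$, and summation by parts gives
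$$
\sup_\lambda\Big|\sum_i\varepsilon_i\omega_i\psi_\lambda(X_i)\Big|\le\max_j\Big|\sum_{i\le j}\varepsilon_i\omega_iF(X_i)\Big|.
$$
By Lévy's inequality, conditionally on data and weights, the tail probabilities of this maximum are at most twice those of the absolute value of the full sum.

Let $\Delta$ be the supremum in part 1. Symmetrization (van der Vaart and Wellner, 1996, Lemma 2.3.1) bounds $\mathrm Ee^{sn\Delta}$ by $\mathrm E\exp\{2s\sup_\lambda|\sum_i\varepsilon_i\omega_i\psi_\lambda(X_i)|\}$. Also $\mathrm Ee^{t\varepsilon_i\omega_i}=(1-t^2)^{-1}\le1+2t^2$ for $t^2\le1/2$. Thus, for $s>0$ with $8s^2\beta^2\le1$,
$$
\mathrm Ee^{sn\Delta}\le4\,\mathrm E\exp\Big\{2s\sum_i\varepsilon_i\omega_iF(X_i)\Big\}\le4\exp(8ns^2\sigma^2).
$$
Markov's inequality with $s=x/(16\sigma^2)$ proves part 1.

For part 2, use the dichotomy of Lemma 2. If $Q(u)\le2Q(v)$, apply part 1 to $\varphi_\lambda$ with $\beta=1$, $\sigma^2=3Q(u)$ and deviation $x\sqrt{Q(u)/2}$. Otherwise, since $h_\lambda=\ell'_\lambda/\sqrt{U(\lambda)}$, apply it to $\ell'_\lambda$ with $\beta=v$, $\sigma^2=3U(v)$ and deviation $x\sqrt{U(v)/2}$. $\square$

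The second tool is the standard second-moment argument for contiguity. For $f\ge0$, let $P_f$ be the distribution with density $f/P_0f$ with respect to $P_0$.

**Lemma 4.** *Suppose $P_0(f-1)^2\le C/n\le1/4$. Then $1/2\le P_0f\le3/2$. Let $B$ be an event, determined by the data and weights, that has probability at least $1-\alpha/2$ when the sample is drawn from $P_f$. When the sample is drawn from $P_0$,*
$$
\Pr\{\Pr(B\mid X_1,\ldots,X_n)>1-\alpha\}\ge e^{-4C}/4.
$$

*Proof.* The bounds on $P_0f$ follow from Jensen's inequality, and they give $P_0(f/P_0f)^2\le1+4C/n$. The conditional probability of $B$ is the same function of the data under both distributions. Let $D$ be the set of samples on which it exceeds $1-\alpha$. The Markov and Cauchy–Schwarz inequalities yield
$$
1/4\le P_f^n(D)^2\le P_0^n(D)(1+4C/n)^n.\qquad\square
$$

We first show that divergence of $N_n$ forces a change of sign.

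**Lemma 5.** *If $N_n\to\infty$, then $\mathrm Ep_n^+\to0$.*

*Proof.* For integers $j\ge1$, let $M_n(j)$ be the number of $k<\kappa_n$ with $nd_k\le j$. Fix an integer $L\ge1$. Since $Q$ at least halves across each block, $\kappa_{Ln}-\kappa_n\le1+\log_2L$. Therefore
$$
N_{Ln}\le1+\log_2L+\sum_{j\ge1}M_n(j)e^{-L(j-1)}.
$$
The left side diverges, so for every large $n$ some $j$ satisfies $M_n(j)\ge e^{Lj/2}$. As $L$ is arbitrary, we can choose $j_n\ge1$ such that $M:=M_n(j_n)$ satisfies
$$
(\log M)/j_n\to\infty.\tag{B.2}
$$

List the indices counted by $M$ as $k_1<\cdots<k_M$, and put $s=\lfloor\sqrt{M/6}\rfloor$. For $i=1,\ldots,s$, let $t_i$ minimize $\rho^2$ on block $k_{3si}$. At least $M/2$ of the listed blocks come after the last one selected. Hence
$$
n\rho(t_i)^2\le j_n,\qquad nQ(t_i)\ge2^{M/2}.\tag{B.3}
$$

Let $H=(h_{t_1}(X),\ldots,h_{t_s}(X))^\top$ and $\Gamma=\mathrm E[HH^\top]$. The diagonal entries of $\Gamma$ equal one. The selected block indices differ by at least $3s\ge2s+1$, so Lemma 2 places the other entries in $[0,2^{1-s/2}]$. Thus $\Gamma\succeq I/2$ for large $n$. With $\omega$ an independent standard exponential variable, $\xi=\omega H$ has covariance
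$$
\Sigma=\Gamma+\operatorname{Cov}(H)\succeq I/2,\qquad\Sigma_{ii}\le2.
$$
By (B.3), $\|H\|\le(sn)^{1/2}2^{-M/4}$. Since $\mathrm E\|H\|^2=s$, it follows that $\mathrm E\|\xi\|^3\le6s^{3/2}n^{1/2}2^{-M/4}$.

We now use the theorem of Bentkus (2003). For iid vectors $\zeta_l\in\mathbb R^s$ with mean zero and identity covariance, the probability that $n^{-1/2}\sum_{l\le n}\zeta_l$ lies in a convex set differs from the standard Gaussian probability by at most an absolute constant times $s^{1/4}n^{-1/2}\mathrm E\|\zeta_1\|^3$. For copies of $\Sigma^{-1/2}(\xi-\mathrm E\xi)$, this error is $O(s^{7/4}2^{-M/4})=o(1)$. Taking $Z\sim\mathrm{Normal}(0,\Sigma)$ and using (B.3), we obtain
$$
\mathrm Ep_n^+\le\Pr\{S_n(t_i)>0\text{ for all }i\}\le\Pr\Big(\min_iZ_i>-\sqrt{j_n}\Big)+o(1).
$$

Write $Z=Z'+\eta/\sqrt2$, where $Z'\sim\mathrm{Normal}(0,\Sigma-I/2)$ and $\eta\sim\mathrm{Normal}(0,I)$ are independent. Let $i^*$ be the index of the smallest coordinate of $\eta$. Independence gives $\mathrm E(Z'_{i^*})^2\le2$, while $\eta_{i^*}/\sqrt{2\log s}\to-1$ in probability. So $Z_{i^*}/\sqrt{\log s}\to-1$ in probability. By (B.2), $j_n=o(\log s)$, and the last probability in the display tends to zero. $\square$

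The converse uses a single perturbation. It raises the signal in all weak blocks at once and removes the far left tail.

**Lemma 6.** *If $a\ge0$ and $\liminf_nN_n<\infty$, then $\limsup_n\Pr(p_n^+>1-\alpha)>0$ for every $\alpha\in(0,1)$.*

*Proof.* Choose $K$ such that $N_n\le K$ for infinitely many $n$. Consider such an $n$ with $n\ge8$ and $nQ(0)>1$. Write $\kappa=\kappa_n$, and let $b$ be the largest solution of $nQ(b)=1$, so that $\lambda_\kappa\le b<\lambda_{\kappa+1}$. The intervals $J_k=[\lambda_k,\min(\lambda_{k+1},b)]$, $0\le k\le\kappa$, cover $[0,b]$.

Call $k$ *weak* if $k=\kappa$, or if $k<\kappa$ and $nd_k\le1$. There are at most $R:=3K+1$ weak indices. Define
$$
g=\sum_{k\text{ weak}}h_{\lambda_k},\qquad\theta=\frac1{2R\sqrt n},\qquad f(x)=\{1+\theta g(x)\}1(x\ge-b).
$$
Since $|h_{\lambda_k}|\le\sqrt n$ for $k\le\kappa$, we have $|\theta g|\le1/2$. Moreover,
$$
P_0(f-1)^2\le\theta^2R^2+T_-(b)\le2/n.\tag{B.4}
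$$
In particular, $1/2\le P_0f\le3/2$ and $P_f\le3P_0$.

The indicator in $f$ removes only negative contributions to $P_0(fh_\lambda)$, so
$$
P_0(fh_\lambda)\ge\rho(\lambda)+\theta\sum_{k\text{ weak}}P_0(h_{\lambda_k}h_\lambda).
$$
Every term on the right is nonnegative. For $\lambda\in J_k$, Lemma 2 therefore gives $P_fh_\lambda\ge\theta/3$ if $k$ is weak. If $k$ is not weak, then $P_fh_\lambda\ge\frac23\sqrt{d_k}$.

Now draw a sample of size $m=Ln$ from $P_f$, where $L\ge432$ is an integer. Apply part 2 of Lemma 3 on each $J_k$. For weak $k$, take $x=\theta/3$, which is at most $\sqrt{Q(b)}$. For the others, take $x^2=\min\{4d_k/9,Q(\lambda_{k+1})\}$. The probability that $S_m$ fails to be positive throughout $[0,b]$ is at most
$$
4Re^{-L/(6912R^2)}+4\sum_{k\text{ not weak}}\Big\{e^{-Lnd_k/432}+e^{-LnQ(\lambda_{k+1})/192}\Big\}.
$$
For $k$ that is not weak, $nd_k>1$ and $nQ(\lambda_{k+1})\ge2^{\kappa-1-k}$. Since $N_n\le K$, the bound is at most
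$$
4Re^{-L/(6912R^2)}+4Ke^{1-L/432}+4\sum_{i\ge0}e^{-2^iL/192}.
$$
Fix $L$, depending only on $K$ and $\alpha$, so that this is at most $\alpha/2$.

Under $P_f$ no observation falls below $-b$. By (B.1), $S_m>0$ on $[0,\infty)$ with probability at least $1-\alpha/2$. In view of (B.4), Lemma 4 applies with sample size $m$ and $C=2L$. It gives $\Pr(p_m^+>1-\alpha)\ge e^{-8L}/4$ under $P_0$, and this holds for infinitely many $m$. $\square$

We turn next to the sufficiency of (C).

**Lemma 7.** *If (C) holds, then $\liminf_{\lambda\to\infty}\lambda^2a(\lambda)>0$ and $\mathrm Ep_n^+\to1$.*

*Proof.* We start with a comparison of Winsorized moments of a kind familiar from the work of Kesten and Maller (1994). Choose $\lambda^*>0$ such that $T_-\le a/2$ on $[\lambda^*,\infty)$. By (3.1), almost everywhere on this interval,
$$
(\lambda^2a)'=\lambda(a+T_+-T_-)\ge\lambda(T_++T_-)=U'/2\ge0.
$$
So $\lambda^2a(\lambda)$ is positive and nondecreasing there, which proves the first claim. Integration also gives $U(\lambda)\le U(\lambda^*)+2\lambda^2a(\lambda)$. Hence $Q/a=U/(\lambda^2a)$ is bounded on $[\lambda^*,\infty)$. By continuity, there is a $D\ge1$ with $Q\le Da$ on $[0,\infty)$.

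Let $c_j$ be the smallest $\lambda$ with $a(\lambda)=2^{-j}a(0)$. Then $c_0=0$, $c_j\uparrow\infty$, and $a\ge a(c_j)/2$ on $[c_j,c_{j+1}]$. Apply part 1 of Lemma 3 to $\varphi_\lambda$ with $\beta=1$, $\sigma^2=Da(c_j)$ and $x=a(c_j)/2$. The probability that $S_n$ fails to be positive on $[c_j,c_{j+1}]$ is at most $4\exp\{-na(c_j)/(128D)\}$.

Fix $K>0$. For large $n$, let $J$ be the index with $K\le na(c_J)<2K$. By (B.1),
$$
1-\mathrm Ep_n^+\le4\sum_{i\ge1}\exp\left(-\frac{2^iK}{128D}\right)+nT_-(c_J).
$$
The last term is at most $2KT_-(c_J)/a(c_J)$, which tends to zero because $c_J\to\infty$. Let $n\to\infty$ and then $K\to\infty$. $\square$

The final lemma establishes necessity.

**Lemma 8.** *If (C) fails, then $\limsup_n\Pr(p_n^+<\alpha)>0$ for every $\alpha\in(0,1)$.*

*Proof.* Let $K\ge1$ be a constant to be chosen. If $a(\lambda)\le0$ for some $\lambda\ge0$, fix that $\lambda$, put $R=0$ and consider all large $n$. Otherwise, there are an $R>0$ and a sequence of values $\lambda\to\infty$ with $0<a(\lambda)\le RT_-(\lambda)$. For each of these, take $n=\lceil4K/T_-(\lambda)\rceil$, so that $4K\le nT_-(\lambda)\le8K$. In either case $R$ does not depend on $K$, and for infinitely many $n$ we have a $\lambda$ with
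$$
a(\lambda)\le RT_-(\lambda),\qquad nQ(\lambda)\ge4K,\qquad nR^2T_-(\lambda)\le8KR^2.
$$

Put $\theta=\sqrt{K/n}$ and
$$
f(x)=1-\theta h_\lambda(x)+R\,1(x<-\lambda).
$$
Then $1/2\le f\le R+3/2$ and $P_0(f-1)^2\le(2+16R^2)K/n$. Furthermore,
$$
P_0(fh_\lambda)=\frac{a(\lambda)-RT_-(\lambda)}{\sqrt{Q(\lambda)}}-\theta\le-\theta.
$$
For large $n$, it follows that $P_fh_\lambda\le-2\theta/3$ and $P_fh_\lambda^2\le2R+3$. Under $P_f$, Chebyshev's inequality gives $\Pr\{S_n(\lambda)\ge0\}\le9(2R+3)/(2K)$. Choose $K$ so that this is at most $\alpha/2$, and apply Lemma 4 to the event $\{S_n(\lambda)<0\}$. $\square$

We can now assemble the two parts of the theorem. Replacing $X$ by $-X$ exchanges $p_n^+$ and $p_n^-$ and leaves $N_n$ unchanged. Also, by the law of large numbers,
$$
p_n^-\to0\text{ if }a\text{ is positive somewhere},\qquad p_n^+\to0\text{ if }a\text{ is negative somewhere}.\tag{B.5}
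$$

#### Case 1: convergence of $p_{\mathrm H_0}$

If $a$ takes both signs or $N_n\to\infty$, then $p_n^+$ and $p_n^-$ both tend to zero, by (B.5) or Lemma 5 respectively. Otherwise $\liminf_nN_n<\infty$, and after reflection $a\ge0$. Since $p_{\mathrm H_1}\ge p_n^+$, Lemma 6 gives the conclusion.

#### Case 2: convergence of $p_{\mathrm H_1}$

Suppose first that $P_0$ is not symmetric about zero. After reflection, $a$ is positive somewhere. Then $-X$ does not satisfy (C), and $p_n^-\to0$ by (B.5). If $X$ satisfies (C), Lemma 7 gives $p_{\mathrm H_1}\to1$. If not, Lemma 8 with $\alpha/2$ in place of $\alpha$ gives $\limsup_n\Pr(p_{\mathrm H_1}<\alpha)>0$.

Suppose next that $P_0$ is symmetric, so that $a\equiv0$ and neither $X$ nor $-X$ satisfies (C). If $P_0$ is concentrated on $\{-c,0,c\}$ with $c>0$, then $S_n(\lambda)=\varphi_\lambda(c)S_n(0)$. Once some observation is nonzero, $S_n(0)\ne0$ almost surely and $p_{\mathrm H_1}=1$.

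For any other symmetric $P_0$, there is a $\lambda$ such that both $\{0<|X|<\lambda\}$ and $\{|X|\ge\lambda\}$ have positive probability. Then $\varphi_0$ and $\varphi_\lambda$ are linearly independent in $L^2(P_0)$. Some linear combination $g$ of them satisfies $P_0(g\varphi_0)=1$ and $P_0(g\varphi_\lambda)=-1$. This $g$ is bounded and has mean zero.

Take $f=1+\theta g$ with $\theta^2=8/(\alpha n)$ and $n$ large. Under $P_f$, the variables $S_n(0)$ and $S_n(\lambda)$ have means $\theta$ and $-\theta$ and variances at most $2/n$. By Chebyshev's inequality, $S_n(0)>0>S_n(\lambda)$ with probability at least $1-\alpha/2$. On this event the path has a zero, so Lemma 4 gives $\liminf_n\Pr(p_{\mathrm H_0}>1-\alpha)>0$. $\square$

### B.2 Proof of Corollary 1

If $\mathrm EX^2<\infty$, there are finitely many blocks and $N_n$ is bounded. This gives the first claim of part 1. If $P_0$ is symmetric, then $N_n=\kappa_n$, which diverges exactly when there are infinitely many blocks. This gives part 2.

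Whenever $\mathrm E|X|<\infty$, we have $\lambda T_-(\lambda)\to0$ and $\lambda a(\lambda)\to\mathrm EX$. So $a>0$ and $\mathrm EX>0$ together imply (C), and part 3 follows from Lemma 1. Conversely, (C) implies $\mathrm EX\ge0$. If the variance is finite and $\mathrm EX=0$, then
$$
\lambda^2a(\lambda)=\lambda\,\mathrm E[\ell'_\lambda(X)-X]\le\mathrm E[X^2;|X|>\lambda]\to0.
$$
By Lemma 7 this is incompatible with (C), which completes part 1. $\square$

### B.3 Proof of Theorem 2

We use the method of moments. Fix $r\ge1$, take $r$ independent weight vectors $(\omega_i^{(j)})_{i\le n}$, and define
$$
V_n^{(j)}(\lambda)=n^{-1/2}\sum_{i=1}^n\{\omega_i^{(j)}h_\lambda(X_i)-\rho(\lambda)\},\qquad\lambda\in[0,\infty].
$$
The sign of $\sum_i\omega_i^{(j)}h_\lambda(X_i)$ is constant on $[\max_i|X_i|,\infty]$. Hence $\mathrm E(p_n^+)^r$ is the probability that $V_n^{(j)}+\sqrt n\rho>0$ on $[0,\infty]$ for every $j\le r$.

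Up to a continuous positive factor, $h_\lambda$ equals $\varphi_\lambda$ on $[0,1]$ and $\ell'_\lambda$ on $[1,\infty]$, where $\ell'_\infty(x)=x$. Let $\psi_\lambda$ be either family. For each $x$, $\psi_\lambda(x)$ has a fixed sign and is monotone in $\lambda$, so
$$
P_0(\psi_v-\psi_u)^2\le|P_0\psi_v^2-P_0\psi_u^2|.
$$
Since $P_0\psi_\lambda^2$ is continuous, monotone and bounded, the class of functions $\omega\psi_\lambda(x)$ is covered by $O(\epsilon^{-2})$ brackets of $L^2$ size $\epsilon$. A class with a finite bracketing integral is Donsker (van der Vaart, 1998, Theorem 19.5). Thus the $V_n^{(j)}$ converge jointly in distribution, in the uniform norm, to continuous Gaussian processes $V^{(j)}$. Comparing covariances shows that their restrictions to $\mathcal C$ are distributed as $(G+G_j)_{j\le r}$, where the $G_j$ are independent copies of $G$.

Next we check that $\min_{\mathcal C}V^{(j)}\ne0$ almost surely. Fix $u\in\mathcal C$. On $\mathcal C$ we may write
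$$
V^{(j)}(\lambda)=P_0(h_\lambda h_u)V^{(j)}(u)+W(\lambda),
$$
where $W$ is independent of $V^{(j)}(u)$. The coefficients $P_0(h_\lambda h_u)$ are strictly positive. Given $W$, the minimum is therefore a strictly increasing function of a nondegenerate normal variable, and it has no atom.

Pass to an almost surely convergent representation. If $\min_{\mathcal C}V^{(j)}>0$, then $V^{(j)}$ exceeds a positive constant on a neighbourhood of $\mathcal C$, outside which $\rho$ is bounded away from zero. So $V_n^{(j)}+\sqrt n\rho>0$ everywhere for large $n$. If the minimum is negative, this inequality fails for large $n$. Consequently,
$$
\mathrm E(p_n^+)^r\to\Pr(G+G_j>0\text{ on }\mathcal C\text{ for all }j\le r)=\mathrm E\Psi(G)^r.
$$
The variables lie in $[0,1]$, so $p_n^+$ converges in distribution to $\Psi(G)$.

In the symmetric case $\rho\equiv0$. The same argument applies to the event that each of the $r$ paths is everywhere positive or everywhere negative. It gives $\mathrm Ep_{\mathrm H_1}^r\to\mathrm E\{\Psi(G)+\Psi(-G)\}^r$, proving part 1.

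In the asymmetric case $p_n^-\to0$ by (B.5), so $p_{\mathrm H_1}$ has the same limit as $p_n^+$. Finally, $\Psi(G)\le\Phi(G(u))$, where $\Phi$ is the standard normal distribution function, with equality if $\mathcal C=\{u\}$. Since $\Phi(G(u))$ is uniform, the portmanteau theorem completes part 2. $\square$

### B.4 Proof of Theorem 3

Part 1 follows from the law of large numbers at two fixed values of $\lambda$ where $a$ has opposite signs.

For part 2, suppose that $\bar\lambda_n=O(\sqrt n)$ and that the family is bounded away from zero. By Lemma 1, after reflection there is an $\epsilon\in(0,1]$ with $a\ge\epsilon$ on $[0,1]$ and $\lambda a(\lambda)\ge\epsilon$ on $[1,\infty)$. Apply part 1 of Lemma 3 twice with $x=\epsilon$. On $[0,1]$, use $\varphi_\lambda$ with $\beta=\sigma=1$. On $[1,\bar\lambda_n]$, use $\ell'_\lambda$ with $\beta=\bar\lambda_n$ and
$$
\sigma^2=\bar\lambda_n^2Q(\bar\lambda_n)+\bar\lambda_n=o(n).
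$$
Both bounds tend to zero, so $S_n>0$ on $[0,\bar\lambda_n]$ with probability tending to one.

Conversely, suppose that $\bar\lambda_n/\sqrt n$ is unbounded. Put $t_n=\min(\bar\lambda_n,n^{3/4})$ and $\epsilon_n=\sqrt n/t_n$, and choose an infinite set $\mathcal N$ of integers with $\sum_{n\in\mathcal N}\epsilon_n\le1/2$. Let $Y$ place mass $\epsilon_n/2$ at each of $\pm(t_n+1)$ for every $n\in\mathcal N$, and its remaining mass at zero. Take $X=1+Y$. By symmetry, one is a centre at every $\lambda$, and the atom at one makes it the only centre.

For $n\in\mathcal N$ we have $Q(t_n)\ge\epsilon_n$. Also $0\le t_na(t_n)\le1$, because $\ell'_\lambda$ is odd, nondecreasing and 1-Lipschitz. Along $\mathcal N$, therefore,
$$
n\rho(t_n)^2\le\frac n{t_n^2\epsilon_n}=\epsilon_n\to0,\qquad nQ(t_n)\ge n^{3/4}.
$$
The variable $\omega h_{t_n}(X)$ has variance between one and two, and third absolute moment at most $6Q(t_n)^{-1/2}=o(\sqrt n)$. Lyapunov's central limit theorem gives $\Pr\{S_n(t_n)<0\}\to1/2$ along $\mathcal N$. Meanwhile $\Pr\{S_n(1)>0\}\to1$. Hence $\limsup_n\mathrm Ep_{\mathrm H_0}\ge1/2$, and $p_{\mathrm H_1}$ does not tend to one. $\square$
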